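# A short convergence proof for the stochastic variance reduced primal dual fixed point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linear convergence theorem of Zhu and Zhang for SVRG-PDFP, a method that minimizes a smooth finite sum plus a convex function composed with a linear map. An inner iteration is split into a gradient step and a correction. Convexity controls the correction for every sample, and a bias–variance decomposition controls the gradient step. Subtracting the primal Bregman distance from the usual quadratic potential then gives one telescoping inequality, which also yields the $\mathcal O(1/k)$ rate for general convex problems. The proof uses no exact-gradient comparison iterate, and it halves the variance constant in both rates. The constants printed in the original theorem need corrections, and we show by one-dimensional examples that these cannot be avoided.

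## 1. Introduction.

Many models for learning and image reconstruction have the form

$$\min_{x\in\mathbb R^d}\ f(x)+g(Bx),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

Here the $f_i$ are smooth and convex, $g:\mathbb R^r\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $B$ is an $r\times d$ matrix. Graph-guided logistic regression and total variation tomography are two examples.

For $B=I$, Xiao and Zhang [12] combined a proximal step with the stochastic variance reduced gradient (SVRG) of Johnson and Zhang [6]. For general $B$, the primal dual fixed point method (PDFP) [1], found also in [7, 4], avoids the proximal map of $g\circ B$. Zhu and Zhang [14] put the SVRG estimator into PDFP. Their main result [14, Theorem 3.4] is linear convergence when $f$ and the conjugate $g^*$ are strongly convex. Its companion [14, Theorem 3.9] is an $\mathcal O(1/k)$ rate without strong convexity.

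Their proof, which is the only one we know for this theorem, starts by bounding $f$ at the new iterate. This produces an inner product between the gradient error and a point that depends on that error. The term is usually handled with an auxiliary point computed from the exact gradient [12, 10, 14]. A shorter route uses Young's inequality, as in the recent account [5] of the case $B=I$. That route loses a factor which blows up as the step size approaches the inverse Lipschitz constant of $\nabla f$, a step size that [14] allows for large batches.

In this paper the correlated term never arises. We estimate $f$ at the old iterate and $g^*$ at the new one. The algorithm averages the new iterates, so the indices must then be aligned. This costs nothing, because the quadratic potential dominates the Bregman distance of $f$ and so stays nonnegative when that distance is subtracted.

Most ingredients have precedents. The quadratic potential comes from the forward–backward interpretation of PDFP [2] and is used in [14]. Removing the proximal step before taking expectations is standard in distance estimates [3, 8]. The variance bound goes back to [6, 12, 13]. The closest work is that of Salim, Condat, Mishchenko and Richtárik [11], whose one-step estimate has the same staggered indices (see Remark 3.8). Our contribution is a direct derivation of such an estimate, together with the subtraction that turns it into the theorems of [14]. Everything we use beyond elementary convexity and smoothness is proved below.

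Section 2 recalls the algorithms, and Section 3 states the results. Section 4 gives the examples concerning the printed constants. The proofs are in the Appendix.

## 2. Algorithm.

**Definition 2.1.** For a proper convex lower semicontinuous function $h$, put

$$\mathrm{Prox}_h(y)=\arg\min_u\Big\{h(u)+\tfrac12\|u-y\|^2\Big\},\qquad h^*(v)=\sup_y\{\langle v,y\rangle-h(y)\}.$$

Fix $\gamma,\lambda>0$, an epoch length $m\ge1$, a batch size $1\le b\le n$ and a starting pair $(\tilde x_0,\tilde v_0)$. Epoch $s=0,1,\dots$ of SVRG-PDFP performs, for $k=0,\dots,m-1$,

$$
\begin{aligned}
\nabla\hat f(x_k)&=\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(\tilde x_s)\big)+\nabla f(\tilde x_s),\\
y_{k+1}&=x_k-\gamma\nabla\hat f(x_k)-\gamma B^Tv_k,\\
v_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma By_{k+1}+v_k\big),\\
x_{k+1}&=x_k-\gamma\nabla\hat f(x_k)-\gamma B^Tv_{k+1}.
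\end{aligned}\tag{2.1}
$$

It then sets $(\tilde x_{s+1},\tilde v_{s+1})=\frac1m\sum_{k=1}^m(x_k,v_k)$.

> **Algorithm 1 (strongly convex case).** Epoch $s$ starts at $(x_0,v_0)=(\tilde x_s,\tilde v_s)$.
>
> **Algorithm 2 (general convex case).** Epoch $0$ starts at $(\tilde x_0,\tilde v_0)$. Each later epoch starts at the last pair $(x_m,v_m)$ of the preceding one. The output is $(\bar x_T,\bar v_T)=\frac1T\sum_{s=1}^T(\tilde x_s,\tilde v_s)$.

The batches $I_k$ are drawn independently. Two sampling rules occur in [14], the first in its variance computation and the second in its algorithm boxes. We cover both and attach a constant $C(b)$ to each.

- **(U)** $I_k$ is a uniformly random $b$-element subset of $\{1,\dots,n\}$, and $C(b)=\frac{n-b}{b(n-1)}$.
- **(P)** $I_k$ is a uniformly random block of a fixed partition into blocks of size $b$, and $C(b)=1$.

The rules coincide when $b=1$ or $b=n$. For $b=n$ we put $C(n)=0$ under either rule.

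Let $G=\frac{\gamma}{2\lambda}(I-\lambda BB^T)$. The proximal step says that $By_{k+1}+\frac\gamma\lambda(v_k-v_{k+1})\in\partial g^*(v_{k+1})$. Since $y_{k+1}=x_{k+1}-\gamma B^T(v_k-v_{k+1})$, the iterates satisfy

$$x_{k+1}=x_k-\gamma\big(\nabla\hat f(x_k)+B^Tv_{k+1}\big),\qquad Bx_{k+1}+2G(v_k-v_{k+1})\in\partial g^*(v_{k+1}). \tag{2.2}$$

We use the update only in this form.

## 3. Convergence Analysis.

**Definition 3.1.** For differentiable $h$, write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $\nabla f_i$ is $L_i$-Lipschitz. The gradient of $f$ is $\frac1\beta$-Lipschitz. We write $L_{\max}=\max_iL_i>0$.

**Assumption 3.2.** The average $f$ is strongly convex with modulus $\mu_f>0$.

As in [14], we fix a saddle point $(x^*,v^*)$ of $f(x)+\langle Bx,v\rangle-g^*(v)$, so that

$$\nabla f(x^*)+B^Tv^*=0,\qquad Bx^*\in\partial g^*(v^*). \tag{3.1}$$

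With $D_{g^*}(v,v^*)=g^*(v)-g^*(v^*)-\langle Bx^*,v-v^*\rangle$, the error is measured by the nonnegative convex function

$$R(x,v)=D_f(x,x^*)+D_{g^*}(v,v^*).$$

Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme eigenvalues of $BB^T$. Let $\mathbb E_k$ denote expectation over $I_k$ given all earlier batches. Put

$$M=4L_{\max}C(b),\qquad\theta=\frac{\gamma M}{2}.$$

Throughout this section Assumption 3.1 holds and

$$\gamma\le\beta,\qquad\lambda\rho_{\max}\le1,\qquad\theta<1. \tag{3.2}$$

In particular $G$ is positive semidefinite, so the quadratic function

$$N(x,v)=\frac1{2\gamma}\|x-x^*\|^2+\langle v-v^*,G(v-v^*)\rangle$$

is convex.

**Lemma 3.2.** We have $\mathbb E_k\nabla\hat f(x_k)=\nabla f(x_k)$ and

$$\mathbb E_k\|\nabla\hat f(x_k)-\nabla f(x_k)\|^2\le M\big(D_f(x_k,x^*)+D_f(\tilde x_s,x^*)\big).$$

Both theorems follow by summing the next inequality.

**Lemma 3.3.** The function $\Phi(x,v)=N(x,v)-(1-\theta)D_f(x,x^*)$ satisfies $0\le\Phi\le N$ and

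$$\mathbb E_k\big[\Phi(x_{k+1},v_{k+1})+(1-\theta)R(x_{k+1},v_{k+1})\big]\le\Phi(x_k,v_k)+\theta D_f(\tilde x_s,x^*). \tag{3.3}$$

### 3.1. Convergence for Algorithm 1

**Theorem 3.4.** Let Assumption 3.2 hold, and let $g^*$ be strongly convex with modulus $\mu_{g^*}>0$. Then Algorithm 1 satisfies

$$\mathbb E R(\tilde x_s,\tilde v_s)\le\kappa_0^s\,R(\tilde x_0,\tilde v_0),\qquad
\kappa_0=\frac1{(1-\theta)m}\max\Big\{\frac1{\gamma\mu_f}+m\theta,\ \frac{\gamma(1-\lambda\rho_{\min})}{\lambda\mu_{g^*}}\Big\}. \tag{3.4}$$

In particular, if $\gamma M<1$, then $\mathbb E R(\tilde x_s,\tilde v_s)\le\kappa^sR(\tilde x_0,\tilde v_0)$ with

$$\kappa=\frac1{\mu_f\gamma(1-\gamma M)m}+\frac{(m+1)\gamma M}{(1-\gamma M)m}+\frac{\gamma(1-\lambda\rho_{\min})}{\lambda\mu_{g^*}(1-\gamma M)m}. \tag{3.5}$$

**Corollary 3.5.** Let Assumption 3.2 hold, and let $BB^T=I$ and $\lambda=1$. Then (3.4) holds without strong convexity of $g^*$, with the second entry of the maximum omitted.

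**Remark 3.6 (Connection to the statement in [14]).** The bound with (3.5) is [14, Theorem 3.4] on its whole parameter range, since the constant there is undefined at $\gamma M=1$. Three points of the printed statement need correction. Section 4 shows that the statement is false if any one of them is left as printed.

1. The last numerator is printed with $1-\rho_{\min}$, whereas the largest eigenvalue of $I-\lambda BB^T$ is $1-\lambda\rho_{\min}$. Our theorem gives the printed numerator whenever $\rho_{\min}=0$ or $\lambda\ge1$. This includes both applications in [14], where $r>d$.
2. The factor $\frac{n-b}{b(n-1)}$ is valid for rule (U), for which it is computed in [14]. It is not valid for rule (P).
3. The definition of $C(b)$ in [14, Lemma 3.3] already contains $4L_{\max}$, so this factor would occur twice in $M$. We use the normalization of the proof there [14, (5.2)].

The bound (3.4) is stronger than (3.5). It gives a contraction for large $m$ whenever $\gamma M<1$, while $\kappa<1$ forces $\gamma M<\frac12$.

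**Remark 3.7 (Comparison with the proof in [14]).** That proof derives separate primal and dual estimates, and carries their bilinear terms through an epoch before cancelling them. Its primal estimate contains the term $-2\gamma\langle e_k,x'-x^*\rangle$, where

$$e_k=\nabla\hat f(x_k)-\nabla f(x_k),\qquad x'=x_k-\gamma\nabla f(x_k)-\gamma B^Tv_{k+1}.$$

The term is discarded by appeal to $\mathbb E_ke_k=0$, although $v_{k+1}$ depends on $I_k$. This step can be justified with a second auxiliary point. If $v'$ is the dual update computed from the exact gradient, monotonicity of the proximal map gives $\langle Be_k,v_{k+1}-v'\rangle\le0$, so the term has nonpositive mean. The proof of Lemma 3.3 needs neither $x'$ nor $v'$, and it leaves no bilinear term.

**Remark 3.8 (Comparisons with [5] and [11]).** The Young inequality argument of [5, Lemma 2] multiplies the variance by $(1-\gamma/\beta)^{-1}$. The constant (3.5) leaves room for a factor $2$, so that argument reaches it only for $\gamma\le\beta/2$. In our proof the factor is $1$ for all $\gamma\le\beta$.

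The stochastic PD3O method of [11] contains the update (2.1), with a general gradient estimator. The proof of [11, Theorem 5.1] bounds $R(x_k,v_{k+1})$ when $\lambda\rho_{\max}<1$. It represents the method as Davis–Yin splitting in a product space and uses an identity for that splitting. The result is an ergodic rate for staggered averages and for estimators such as loopless SVRG. Here the splitting representation and its identity are replaced by the single display (A.2).

### 3.2. Convergence of Algorithm 2

**Theorem 3.9.** If $\gamma M<1$, then Algorithm 2 satisfies

$$\mathbb E R(\bar x_T,\bar v_T)\le\frac{E_0}{(1-\gamma M)mT},\qquad E_0=N(\tilde x_0,\tilde v_0)+m\theta D_f(\tilde x_0,x^*).$$

For $0<\gamma M<\frac12$ this implies the bound $\gamma ME/((1-2\gamma M)mT)$ of [14, Theorem 3.9], with $E=E_0/(\gamma M)$. For $b=n$ we have $M=0$, and we recover the known ergodic $\mathcal O(1/k)$ rate of PDFP [4].

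## 4. Numerical Examples.

The following exact computations justify the three corrections in Remark 3.6. They are not used in the proofs.

Take $d=r=1$, $B=1$, $f(x)=x^2/2$, $g^*(v)=v^2/2$, $\gamma=1$ and $m=2$. Then $R(x,v)=(x^2+v^2)/2$ and $\beta=\mu_f=\mu_{g^*}=\rho_{\min}=\rho_{\max}=1$. With $w_k=x_k-\nabla\hat f(x_k)$, the iteration is

$$v_{k+1}=\frac{\lambda w_k+(1-\lambda)v_k}{1+\lambda},\qquad x_{k+1}=w_k-v_{k+1}.$$

The rate printed in [14] equals $\frac{1+3\gamma M}{2(1-\gamma M)}$, which tends to $\frac12$ as $\gamma M\to0$.

**Example 4.1 (The factor $\lambda$).** Let $b=n$, so that $M=0$ and $w_k=0$. Take $\lambda=\frac19$ and start at $(0,1)$, where $R=\frac12$. Then $v_1=0.8$, $v_2=0.64$ and $\tilde v_1=-\tilde x_1=0.72$. Thus $R(\tilde x_1,\tilde v_1)=0.5184$, while the printed bound is $\frac14$.

**Example 4.2 (A fixed partition).** Use rule (P) with $n=9b$ and $\lambda=1$, and start at $(1,0)$. Let $f_i(x)=9x^2/2$ on one block and $f_i=0$ on the other eight. In the first epoch $\nabla\hat f(x_k)=a_k(x_k-1)+1$, where $a_k=9$ with probability $\frac19$ and $a_k=0$ otherwise. Hence $x_1=v_1=0$ and $x_2=v_2=(a_1-1)/2$, so

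$$\mathbb E R(\tilde x_1,\tilde v_1)=\tfrac1{16}\,\mathbb E(a_1-1)^2=\tfrac12=R(\tilde x_0,\tilde v_0).$$

This holds for every $b$. If $M$ contained the factor $\frac{n-b}{b(n-1)}=\frac8{9b-1}$, the claimed rate would tend to $\frac12$ as $b\to\infty$.

**Example 4.3 (The normalization of $M$).** Take $b=1$ in Example 4.2, multiply every $f_i$ and $g$ by $\varepsilon>0$, and set $\gamma=1/\varepsilon$. The $x_k$ are unchanged, while $v_k$ and $R$ are multiplied by $\varepsilon$. The first epoch therefore still gives no expected decrease. If $4L_{\max}$ were counted twice, we would have $\gamma M=1296\,\varepsilon$, and the claimed rate would tend to $\frac12$ as $\varepsilon\to0$.

## 5. Discussions and Conclusion.

Both convergence theorems for SVRG-PDFP follow from inequality (3.3). Its proof uses nothing about the estimator except Lemma 3.2, and it allows the endpoints $\gamma=\beta$ and $\lambda=1/\rho_{\max}$. Strong convexity enters only at the end, to compare $N$ with $R$ at the start of an epoch. As in [14], the rates concern $R$, whereas the results of [12, 5] for $B=I$ concern the primal objective gap.

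## Appendix.

**Normalization.** Subtract $(x^*,v^*)$ from all iterates. Replace $f_i$ by $D_{f_i}(x^*+\cdot\,,x^*)$ and $g^*$ by $D_{g^*}(v^*+\cdot\,,v^*)$. By (3.1), the vector $\nabla\hat f(x_k)+B^Tv_{k+1}$ is unchanged, and both sides of the inclusion in (2.2) are shifted by $-Bx^*$. So (2.2) still holds. The gradient error and the Lipschitz and strong convexity constants are also unchanged. We may therefore assume

$$x^*=0,\quad v^*=0,\quad f_i\ge f_i(0)=0,\quad g^*\ge g^*(0)=0.$$

Then $D_f(x,x^*)=f(x)$ and $R(x,v)=f(x)+g^*(v)$.

We use one classical fact twice (compare [9, Theorem 2.1.5]). If $h\ge0$ is differentiable and $D_h(y,x)\le\frac L2\|y-x\|^2$ for all $x,y$, then

$$\|\nabla h(x)\|^2\le2Lh(x). \tag{A.1}$$

Indeed, $0\le h\big(x-\frac1L\nabla h(x)\big)\le h(x)-\frac1{2L}\|\nabla h(x)\|^2$.

**Proof of Lemma 3.2.** Let $u_i=\nabla f_i(x_k)-\nabla f_i(\tilde x_s)$ and $\psi_i=u_i-\frac1n\sum_ju_j$, so that $\sum_i\psi_i=0$. The gradient error is $e_k=\frac1b\sum_{i\in I_k}\psi_i$. Each index is sampled with probability $p=b/n$, so $\mathbb E_ke_k=0$. If $b=n$ then $e_k=0$, so assume $b<n$.

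Under (U), two distinct indices are both sampled with probability $q=\frac{b(b-1)}{n(n-1)}$. Hence

$$\mathbb E_k\|e_k\|^2=\frac{p-q}{b^2}\sum_i\|\psi_i\|^2+\frac q{b^2}\Big\|\sum_i\psi_i\Big\|^2=\frac{C(b)}n\sum_i\|\psi_i\|^2.$$

Under (P), the last expression is an upper bound, by convexity of $\|\cdot\|^2$. Centering does not increase a sum of squares, so (A.1) with $h=f_i$ gives

$$\frac1n\sum_i\|\psi_i\|^2\le\frac1n\sum_i\|u_i\|^2\le\frac2n\sum_i\big(\|\nabla f_i(x_k)\|^2+\|\nabla f_i(\tilde x_s)\|^2\big)\le4L_{\max}\big(f(x_k)+f(\tilde x_s)\big).\qquad\square$$

**Proof of Lemma 3.3.** Put $h=\frac1{2\gamma}\|\cdot\|^2-f$. Since $f(x)\le\frac1{2\beta}\|x\|^2$ and $\gamma\le\beta$, we have $h\ge0$. Therefore

$$\Phi(x,v)=h(x)+\theta f(x)+\langle v,Gv\rangle\ge0.$$

Also $\Phi\le N$, because $\theta<1$. Now let $w=x_k-\gamma\nabla\hat f(x_k)$.

*The correction.* By (2.2), $B^Tv_{k+1}=(w-x_{k+1})/\gamma$. The subgradient in (2.2), with $g^*(0)=0$, and then the convexity of $N$ give

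$$
\begin{aligned}
g^*(v_{k+1})&\le\langle Bx_{k+1}+2G(v_k-v_{k+1}),\,v_{k+1}\rangle\\
&=\langle\tfrac1\gamma x_{k+1},\,w-x_{k+1}\rangle+\langle2Gv_{k+1},\,v_k-v_{k+1}\rangle\\
&\le N(w,v_k)-N(x_{k+1},v_{k+1}).
\end{aligned}\tag{A.2}
$$

This holds for every batch.

*The gradient step.* Convexity of $f$ gives $D_h(y,x)\le\frac1{2\gamma}\|y-x\|^2$. So (A.1) applies with $L=1/\gamma$, and it reads $\frac1{2\gamma}\|x-\gamma\nabla f(x)\|^2\le h(x)$. By Lemma 3.2,

$$\frac1{2\gamma}\mathbb E_k\|w\|^2=\frac1{2\gamma}\|x_k-\gamma\nabla f(x_k)\|^2+\frac\gamma2\,\mathbb E_k\|e_k\|^2\le h(x_k)+\theta f(x_k)+\theta f(\tilde x_s). \tag{A.3}$$

Together, (A.2) and (A.3) yield

$$\mathbb E_k\big[N(x_{k+1},v_{k+1})+g^*(v_{k+1})\big]\le\mathbb E_kN(w,v_k)\le\Phi(x_k,v_k)+\theta f(\tilde x_s).$$

This proves (3.3), since $\Phi+(1-\theta)R=N+(1-\theta)g^*\le N+g^*$. $\square$

**Proof of Theorem 3.4.** Write $R_s=\mathbb E R(\tilde x_s,\tilde v_s)$. Take expectations in (3.3), sum over $k=0,\dots,m-1$, and use the convexity of $R$. For either algorithm this gives

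$$\mathbb E\Phi(x_m,v_m)+(1-\theta)mR_{s+1}\le\mathbb E\Phi(x_0,v_0)+m\theta\,\mathbb Ef(\tilde x_s). \tag{A.4}$$

Strong convexity gives $\|x\|^2\le2f(x)/\mu_f$ and $\|v\|^2\le2g^*(v)/\mu_{g^*}$. The largest eigenvalue of $G$ is $\frac{\gamma}{2\lambda}(1-\lambda\rho_{\min})$. Hence, for $v\in\operatorname{dom}g^*$,

$$\Phi(x,v)\le N(x,v)\le\frac1{\gamma\mu_f}f(x)+\frac{\gamma(1-\lambda\rho_{\min})}{\lambda\mu_{g^*}}g^*(v). \tag{A.5}$$

We may assume $R_0<\infty$, and then every $\tilde v_s$ lies in $\operatorname{dom}g^*$. In Algorithm 1, $(x_0,v_0)=(\tilde x_s,\tilde v_s)$. Insert (A.5) in (A.4) and drop $\Phi(x_m,v_m)\ge0$. This gives $R_{s+1}\le\kappa_0R_s$, which proves (3.4). If $\gamma M<1$, then $\kappa_0\le\kappa$, because $\theta\le\gamma M$ and a maximum of nonnegative numbers is at most their sum. $\square$

**Proof of Corollary 3.5.** Here $G=0$, so (A.5) holds without its last term. $\square$

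**Proof of Theorem 3.9.** In Algorithm 2 each epoch starts where the previous one ends, so the $\Phi$ terms in (A.4) telescope over $s=0,\dots,T-1$. Using $0\le\Phi\le N$, and $\mathbb Ef(\tilde x_s)\le R_s$ for $s\ge1$, we obtain

$$(1-2\theta)m\sum_{s=1}^TR_s\le N(\tilde x_0,\tilde v_0)+m\theta f(\tilde x_0)=E_0.$$

Since $2\theta=\gamma M$ and $R$ is convex, the claim follows. $\square$
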